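# Quality Consistent Pricing with Display Location Effects under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the multinomial logit model (MNL), one linear program finds the best prices that follow a quality ordering, and another finds the best assignment of items to display locations. We study making both decisions together, when prices come from a finite menu, the quality ordering is total and items may be left out. If all items agree on which locations are better, we give a polynomial time approximation scheme whose running time has exponent $O(\epsilon^{-1}\log(1/\epsilon))$ at accuracy $\epsilon$. If location effects are multiplicative, the exponent falls to $O(\epsilon^{-1/2}\log(1/\epsilon))$. Both exponents are optimal up to the logarithm under the Gap Exponential Time Hypothesis. With arbitrary location effects, every constant factor approximation is NP-hard. For $m$ price levels, the best factor attainable in quasi-polynomial time is then $\Theta(\log m/\log\log m)$ under the randomized Exponential Time Hypothesis. The lower bounds use item specific unit costs but only one common price sensitivity. The schemes rest on a dynamic program for paths whose rounding error does not grow with the length of the path.

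&nbsp;

A retailer who sets the prices of a product line usually also decides where each item appears on a shelf or a results page. Davis, Gallego and Topaloglu (2013) treat these decisions as two separate applications of their theorem on totally unimodular constraints. Display decisions form an assignment, and quality consistent prices, also called a price ladder, form a path in a network. They note that their constraints can be combined when total unimodularity survives, but they do not consider this pair.

The two decisions interact. The ladder pushes some items away from their ideal prices. Which items should bear this loss depends on who receives the good locations, and who deserves those locations depends on the prices. In this paper, we ask how well the joint problem can be solved. The answer depends on whether the items agree about the locations.

**Main Contributions.** First, suppose that the locations fall into $D$ types, with locations of one type interchangeable. Our main result obtains a $1-\epsilon$ fraction of the optimal expected profit in time $(1/\epsilon)^{O(D)}$ times a fixed polynomial. The base of the exponential does not depend on the instance, so we can afford logarithmically many types.

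Second, we show that logarithmically many types suffice when the locations have a common ranking, as on a results page. This gives the two approximation schemes.

Third, we prove lower bounds. The table summarizes the results, where $|I|$ is the input size and $\epsilon$ is fixed and small. ETH and Gap-ETH are the two hypotheses named in the abstract, and we state them in Section 3.1.

| Location effects | Algorithm | Lower bound |
|---|---|---|
| Multiplicative | $1-\epsilon$ in time $\lvert I\rvert^{O(\epsilon^{-1/2}\log(1/\epsilon))}$ | Exponent $\Omega(\epsilon^{-1/2})$ under Gap-ETH |
| Ranked | $1-\epsilon$ in time $\lvert I\rvert^{O(\epsilon^{-1}\log(1/\epsilon))}$ | Exponent $\Omega(\epsilon^{-1})$ under Gap-ETH |
| Arbitrary | Factor $O(\log m/\log\log m)$ in quasi-polynomial time, by a known method | No constant factor unless P = NP; no factor $o(\log m/\log\log m)$ in quasi-polynomial time under randomized ETH |

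The lower bounds in the last row also hold without location effects, when the ladder is combined with the rule that at most one item from each category is offered.

**Related Literature.** Sumida et al. (2021) develop the totally unimodular framework further. Rusmevichientong, Van Roy and Glynn (2006) study price ladders under a nonparametric model, and Davis, Topaloglu and Williamson (2017) study them under the nested logit model. Abeliuk et al. (2016) solve the display problem with multiplicative effects and fixed prices. Aouad and Segev (2021) give an approximation scheme for ranked locations in a different model, where prices are fixed and each customer sees a prefix of the display. We know of no earlier analysis of the joint problem.

Rounding the states of a dynamic program is the usual way to control several sums along a path; see Papadimitriou and Yannakakis (2000) and, for assortment problems, Désir, Goyal and Zhang (2022). Each rounding step adds error. With $n$ items, this leads to $(n/\epsilon)^{O(D)}$ states, or $(\log n/\epsilon)^{O(D)}$ states if paths are merged by halves. Neither bound is polynomial when $D$ has order $\log n$. Bamas, Li and Rohwedder (2025) add polynomially many packing constraints to a dynamic program, and in polynomial time they violate the constraints by a small power of the input size. They also describe work of Armbruster et al. (2026) on roughly logarithmically many constraints, with which we have not made a detailed comparison. Our Lemma 2 controls a weighted average of the errors, and it does so on a grid of constant width.

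With arbitrary location effects, our problem reduces to maximizing a submodular function over paths. Our upper bound for this case is the recursive greedy algorithm of Chekuri and Pál (2005); see also Ghuge and Nagarajan (2022). For submodular path problems in polynomial time, Rohwedder (2026) obtains a subpolynomial factor, and the preprint arXiv:2612.31745 reports a logarithmic one. These guarantees all grow with the instance, whereas ours approach one for ranked locations. Our lower bound for arbitrary effects adapts the recursive construction of Halperin and Krauthgamer (2003) for the group Steiner problem, with parameters in the spirit of Grandoni, Laekhanukit and Li (2019). What we add is that a price ladder can carry such a construction, with no length budget and no freedom to design the network.

**Organization.** Section 1 formulates the problem and proves the main result. Section 2 derives the approximation schemes. Section 3 gives the lower bounds and treats arbitrary location effects. Section 4 concludes.

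## 1 Problem Formulation and Main Result

There are $n$ items, indexed in order of increasing quality, $m$ price levels with prices $p_1<\dots<p_m$, and $L$ locations. Selling item $j$ at level $k$ earns the profit $r_{jk}$, for example the price less a unit cost. If this item is displayed at location $l$, then its preference weight is $v_{jkl}\ge 0$. The no purchase option has weight one. All data are rational and listed explicitly. Throughout, $\epsilon\in(0,1/2]$.

A *solution* consists of price levels $k_1\le\dots\le k_n$, a set $S$ of displayed items, and distinct locations $l_j$ for $j\in S$. Nondecreasing levels on $S$ always extend to all items, so the ladder restricts only the displayed items. We maximize the expected profit over all solutions:

$$z^*=\max\ \frac{\sum_{j\in S} r_{jk_j}\,v_{jk_jl_j}}{1+\sum_{j\in S}v_{jk_jl_j}}. \tag{1}$$

For rewards $c_{jkl}\ge0$, we also consider the linear problem over the same solutions,

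$$C^*=\max\ \sum_{j\in S}c_{jk_jl_j}. \tag{2}$$

For $\rho\le1$, a solution is *$\rho$-approximate* if it attains at least $\rho$ times the optimal value. We then also say that it is within a factor $1/\rho$. The next lemma is the standard linearization of a ratio; see Dinkelbach (1967).

**Lemma 1.** *Suppose that, for each $z\ge 0$, we can find a $\rho$-approximate solution to problem (2) with $c_{jkl}=(r_{jk}-z)^+v_{jkl}$. Then $O(1+\epsilon^{-1}\log n)$ such calls yield a $(1-\epsilon)\rho$-approximate solution to problem (1).*

*Proof.* Let $z_0$ be the best expected profit from displaying a single item. If $z_0\le0$, then displaying nothing is optimal. Otherwise $z_0\le z^*\le nz_0$, and we try every $z=z_0(1+\epsilon)^i$ in this range. One of these values satisfies $(1-\epsilon)z^*\le z\le z^*$.

An optimal solution to problem (1) has $\sum_{j\in S}(r_{jk_j}-z^*)v_{jk_jl_j}=z^*$, so $C^*\ge z^*\ge z$ for this value of $z$. Take a $\rho$-approximate solution to problem (2) and remove the displayed items with $r_{jk_j}\le z$. If $V$ is the total weight of the remaining items, then the numerator in (1) is at least $\rho z+zV\ge\rho z(1+V)$. Hence the expected profit is at least $\rho z$. $\square$

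We say that there are *$D$ location types* if the locations are partitioned into $D$ nonempty sets and the weights, or the rewards, depend on a location only through the set containing it. Our main result is the following.

**Theorem 1.** *With $D$ location types, we can find a $(1-\epsilon)$-approximate solution to problem (1) or problem (2) in time $(1/\epsilon)^{O(D)}\,|I|^{O(1)}$.*

The proof uses a lemma about paths. Consider an acyclic network with a source and a sink, in which each arc carries a vector in $\mathbb{Q}^d_+$. Let $a(P)$ be the sum of the vectors on a path $P$, and define its truncation $x(P)$ by $x_i(P)=\min\{a_i(P),2\}$.

**Lemma 2.** *Let $\omega\in\mathbb{Q}_+^d$ have coordinates summing to one, and let $1/\eta\ge2$ be an integer. In time $(1/\eta)^{O(d)}$ times a polynomial in the input size, we can list source to sink paths with the following property. For every source to sink path $P^*$ with $a(P^*)\in[0,1]^d$, some listed path $P$ satisfies*

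$$\sum_{i=1}^d\omega_i\,|x_i(P)-a_i(P^*)|\le5\eta .$$

*Proof.* Let $\delta=\eta^2$. A *grid point* is a vector whose coordinates are multiples of $\delta$, and $[x]$ denotes $x$ rounded down to a grid point. Write $\|x\|^2=\sum_i\omega_ix_i^2$.

We keep the empty path at the source and process the other nodes in topological order. The *candidates* at a node are the paths obtained by adding one arc to a path kept at a predecessor. For each pair of grid points $q\in[0,2]^d$ and $y\in[0,1]^d$, we consider the candidates $P$ with $[x(P)]=q$. If there are any, then we keep one that minimizes $\|x(P)-y\|$. Each node keeps $(1/\eta)^{O(d)}$ paths, which gives the running time. The list consists of the paths kept at the sink.

Fix $P^*$ and let $a^1,\dots,a^T$ be its arc vectors. Split its partial sums as

$$a^1+\dots+a^t=y^t+e^t,\qquad y^t=[a^1+\dots+a^t],\qquad e^t\in[0,\delta)^d,$$

with $y^0=e^0=0$. We follow one kept path at each node of $P^*$ and call its truncated vector $x^t$, starting from $x^0=0$. Adding arc $t$ of $P^*$ to the path with vector $x^{t-1}$ gives a candidate with vector $\tilde x^t=\min\{x^{t-1}+a^t,2\}$. Let $x^t$ be the vector of the path kept for the pair $([\tilde x^t],y^t)$, and let $q^t=[x^t]=[\tilde x^t]$.

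The sequence $x^t$ need not be monotone. However, $q^t$ is nondecreasing in every coordinate, because $\tilde x^t\ge x^{t-1}$.

Set $u^t=x^t-y^t$ and $\Delta^t=e^t-e^{t-1}=a^t-(y^t-y^{t-1})$. Truncating at two cannot increase the distance to $y^t\in[0,1]^d$. By the choice of the kept path,

$$\|u^t\|\le\|\tilde x^t-y^t\|\le\|x^{t-1}+a^t-y^t\|=\|u^{t-1}+\Delta^t\|.$$

Squaring and summing over $t$ gives

$$\|u^T\|^2\le\sum_{i=1}^d\omega_i\sum_{t=1}^T\Big(2u_i^{t-1}\Delta_i^t+(\Delta_i^t)^2\Big). \tag{3}$$

We bound the inner sum for a fixed coordinate and drop the index $i$. We have $|\Delta^t|\le\delta$ and $\sum_t|\Delta^t|\le\sum_ta^t+y^T\le2$. Thus $\sum_t(\Delta^t)^2\le2\delta$.

Next write $u^t=g^t+(x^t-q^t)$, where $g^t=q^t-y^t$. Since $0\le x^t-q^t<\delta$, the second part contributes at most $2\delta$ to $\sum_tu^{t-1}\Delta^t$. The sequences $q^t\in[0,2]$ and $y^t\in[0,1]$ are both nondecreasing, so $\sum_t|g^t-g^{t-1}|\le3$. Summation by parts with $g^0=0$ yields

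$$\sum_{t=1}^Tg^{t-1}\Delta^t=\sum_{t=1}^{T-1}(g^t-g^{t-1})(e^T-e^t)\le3\delta .$$

Each inner sum in (3) is therefore at most $2(2\delta+3\delta)+2\delta=12\delta$, so $\|u^T\|\le\sqrt{12}\,\eta$. Finally, $x^T-a(P^*)=u^T-e^T$. By the Cauchy–Schwarz inequality, the error in the lemma is at most $\sqrt{12}\,\eta+\eta^2\le5\eta$. $\square$

The two labels of a kept path have separate roles. The target $y$ ensures that replacing a path never increases the squared error. The cell $q$ keeps the error close to a sequence of bounded variation, so that the rounding residuals cancel. We can now prove the main result.

*Proof of Theorem 1.* By Lemma 1, it is enough to treat problem (2). Let $b_i$ be the number of locations of type $i$, and write $c_{jki}$ for the reward at this type. We may assume that $C^*>0$. Fix an optimal solution and let $C_i$ be the reward that it collects at type $i$.

We first guess upper bounds on the values $C_i$. If $c_{\max}$ is the largest reward, then $c_{\max}\le C^*\le nc_{\max}$. So one of $O(1+\log n)$ values $\mu=2^tc_{\max}/D$ satisfies $C^*/(2D)<\mu\le C^*/D$. For this value, let $B_i=\mu(\lfloor C_i/\mu\rfloor+1)$ and $B=\sum_iB_i$. Then $B_i\ge C_i$ and $B\le2C^*$. The numbers $B_i/\mu$ are positive integers with sum at most $3D$, which leaves at most $\binom{3D}{D}\le8^D$ possibilities. We try every guess and analyze the correct one.

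We use the ladder network of Davis, Gallego and Topaloglu (2013) with parallel arcs added. The nodes are $(j,k)$ for $j\le n+1$ and $k\le m$, with source $(1,1)$ and sink $(n+1,m)$. An arc with the zero vector leads from $(j,k)$ to $(j,k+1)$. There are $D+1$ arcs from $(j,k)$ to $(j+1,k)$, each of which prices item $j$ at level $k$. One leaves the item out and carries the zero vector. The others assign the item to one of the types.

Each type has two coordinates. The arc that assigns item $j$ at level $k$ to type $i$ carries $1/b_i$ in the *load* coordinate of type $i$, carries $c_{jki}/B_i$ in its *reward* coordinate, and is zero elsewhere. We give both coordinates the weight $B_i/(2B)$. The optimal solution is a path $P^*$ with $a(P^*)\in[0,1]^{2D}$.

Apply Lemma 2 with $\eta=1/\lceil20/\epsilon\rceil$. We turn each listed path into a solution by retaining, for each type $i$, up to $b_i$ of its assigned items with the largest rewards. We return the best solution found.

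Let $P$ be the path that the lemma provides for $P^*$, and let $\xi_i$ and $\zeta_i$ be its absolute errors in the load and reward coordinates of type $i$. Then $\sum_iB_i(\xi_i+\zeta_i)\le10\eta B\le\epsilon C^*$.

The path $P$ collects at least $C_i-\zeta_iB_i$ at type $i$, and we claim that a fraction at least $1-\xi_i$ of what it collects is retained. If its load is at most two, then the load is at most $1+\xi_i$, so the retained fraction is at least $1/(1+\xi_i)$. If its load exceeds two, then $\xi_i\ge1$ and the claim is trivial. Since $C_i\le B_i$, the retained reward is at least $C_i-B_i(\xi_i+\zeta_i)$. Summing over the types gives at least $(1-\epsilon)C^*$. $\square$

## 2 Applications

In this section, we apply Theorem 1 to displays in which every location may be different. In each case, we merge locations into logarithmically many types at a small loss. The rewards in Lemma 1 inherit the structure that we assume on the weights, so it is enough to work with problem (2).

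### 2.1 Ranked Locations

The locations are *ranked* if $v_{jk1}\ge v_{jk2}\ge\dots\ge v_{jkL}$ for all $j$ and $k$. Every item benefits from moving up the page, but the size of the benefit may depend on the item and its price in any way.

**Theorem 2.** *With ranked locations, we can find a $(1-\epsilon)$-approximate solution to problem (1) in time $(2L)^{O(\epsilon^{-1}\log(1/\epsilon))}\,|I|^{O(1)}$.*

*Proof.* The argument resembles the grouping of Fernandez de la Vega and Lueker (1981) for bin packing. Let $h=\lceil2/\epsilon\rceil$. Partition the locations into consecutive blocks, where a block that starts at $s$ ends at $\min\{L,s+\lfloor s/h\rfloor\}$. Successive starting points grow by a factor above $1+1/h$, so there are $D\le1+h\log_2L$ blocks. Give every location the rewards of the last location in its block. The modified instance has $D$ types, and no reward has increased.

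Take an optimal solution to the original instance. Among the $h$ residue classes of locations modulo $h$, one contributes at most $C^*/h$. Delete the positions in this class together with their items, and shift the other positions up to close the gaps. An item at location $l$ moves to a location $l'\le l-\lfloor l/h\rfloor$. The block containing $l'$ ends no later than $l'+\lfloor l'/h\rfloor\le l$, so the modified reward of this item is at least its original reward.

The modified instance therefore has optimal value at least $(1-\epsilon/2)C^*$. Applying Theorem 1 to it with accuracy $\epsilon/2$ gives the result. $\square$

### 2.2 Multiplicative Location Effects

The location effects are *multiplicative* if $v_{jkl}=\theta_l\,v_{jk}$, where $\theta_1\ge\dots\ge\theta_L\ge0$ and $v_{jk}\ge0$. This is the usual model of position bias. Here the loss from merging locations can be made quadratic in the relative width of the blocks, so fewer types suffice.

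**Theorem 3.** *With multiplicative location effects, we can find a $(1-\epsilon)$-approximate solution to problem (1) in time $(L/\epsilon)^{O(\epsilon^{-1/2}\log(1/\epsilon))}\,|I|^{O(1)}$.*

*Proof.* The rewards have the form $\theta_lc_{jk}$, and we may assume that $\theta_1>0$. Let $h=\lceil2/\sqrt\epsilon\,\rceil$ and $\delta=1/h$. Discard the locations with $\theta_l<\delta^2\theta_1/L$. This loses at most $\delta^2\theta_1\max_{j,k}c_{jk}\le\delta^2C^*$.

Partition the remaining locations into consecutive blocks. A block that starts at $s$ ends at the last location $e$ with $e\le(1+\delta)s$ and $\theta_e\ge\theta_s/(1+\delta)$. The ratio $s/\theta_s$ grows by a factor above $1+\delta$ from one block to the next, and by at most $L^2h^2$ overall. So there are $D\le1+2h\log_2(Lh)$ blocks.

Replace each $\theta_l$ by the average $\bar\theta$ over its block, which gives $D$ types. Any solution to the modified instance yields a solution to the original one with at least the same value. Indeed, a uniformly random arrangement within each block attains the modified value in expectation, and sorting the items of each block by $c_{jk}$ does at least as well.

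It remains to bound the loss from averaging. Take an optimal solution on the remaining locations, with value $C'$. Let $\hat c_l$ be the number $c_{jk}$ of the item at location $l$, with $\hat c_l=0$ for empty locations and beyond the last remaining one. By the rearrangement inequality, we may assume that $\hat c_l$ is nonincreasing. With $\Theta_l=\theta_1+\dots+\theta_l$, we have $C'=\sum_l\Theta_l(\hat c_l-\hat c_{l+1})$. The loss on the block from $s$ to $e$ is

$$\sum_{l=s}^e(\theta_l-\bar\theta)(\hat c_l-\hat c_e)\le(e-s)\,\delta\theta_s\,(\hat c_s-\hat c_e)\le\delta^2s\theta_s(\hat c_s-\hat c_e)\le\delta^2\sum_{l=s}^{e-1}\Theta_l(\hat c_l-\hat c_{l+1}),$$

where the last step uses $\Theta_l\ge s\theta_s$ for $l\ge s$. Summing over the blocks, averaging loses at most $\delta^2C'$. The two losses total at most $2\delta^2C^*\le\epsilon C^*/2$, and Theorem 1 with accuracy $\epsilon/2$ completes the proof. $\square$

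### 2.3 Several Shelves and Category Limits

Suppose that the locations form $w$ shelves, each ranked internally, while the items may disagree about the shelves. Applying the proof of Theorem 2 to each shelf multiplies the number of types by at most $w$. We thus have a polynomial time approximation scheme for every fixed $w$.

Theorem 1 also covers a ladder combined with cardinality limits on disjoint categories. If at most $b_i$ items of category $i$ may be offered, then we create $b_i$ identical locations at which the items of all other categories have weight zero. This gives a polynomial time approximation scheme when there are $O(\log|I|)$ categories. Section 3.3 shows that some bound on their number is necessary unless P = NP.

## 3 Limits of the Theory

In this section, we show that the exponents in Theorems 2 and 3 are nearly optimal and that arbitrary location effects are much harder. Call an instance *standard* if each profit is the price less an item specific unit cost, and $v_{jkl}=\alpha_{jl}\,e^{-\beta p_k}$ with $\alpha_{jl}\ge0$ and one common $\beta>0$. All of our lower bounds hold for standard instances.

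### 3.1 Two Reductions

We first remove the choice model from the picture. In a *score problem*, each item $j$ has a reference level $\pi_j\in\{1,\dots,m\}$ and a score $\sigma_{jl}\in[0,1]$ at each location. We choose items whose reference levels are nondecreasing in the item index and place them at distinct locations. Let $\Sigma^*$ be the largest total score.

**Lemma 3.** *Given a score problem and $\tau\in(0,1)$, we can construct a standard instance and a number $\kappa>0$ with $|z^*/\kappa-\Sigma^*|\le\tau$. The time is polynomial in $m$, the size of the score problem and $\log(1/\tau)$. If the scores are ranked or multiplicative, then so are the weights.*

*Proof.* Let $\eta=\tau/L$ and $\kappa=\eta/L$, and let $g$ be the smallest positive integer with $(g+1)2^{-g}\le\eta$. Set $p_k=gk+1$ and give item $j$ the unit cost $g\pi_j$. The profits and weights are

$$r_{jk}=g(k-\pi_j)+1,\qquad v_{jkl}=\kappa\,\sigma_{jl}\,2^{-g(k-\pi_j)} .$$

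This instance is standard with $\beta=\ln2$, and it inherits the structure of the scores.

The product $r_{jk}v_{jkl}$ is at most zero when $k<\pi_j$, equals $\kappa\sigma_{jl}$ when $k=\pi_j$, and is at most $\kappa\eta$ when $k>\pi_j$. In any solution, the displayed items priced at their reference levels are feasible for the score problem. Hence $z^*\le\kappa(\Sigma^*+\eta L)$.

Conversely, take an optimal solution to the score problem and price its items at their reference levels. Their total weight is at most $\kappa L=\eta$, so $z^*\ge\kappa\Sigma^*/(1+\eta)\ge\kappa(\Sigma^*-\eta L)$. $\square$

Our source of hardness is *gap satisfiability*. Given a 3-CNF formula with $M$ clauses, we must decide whether it is satisfiable or every assignment violates at least $\gamma_0M$ clauses. We call the two cases positive and negative. We use one theorem and two hypotheses.

- The PCP theorem states that gap satisfiability is NP-hard for some constant $\gamma_0>0$; see Arora et al. (1998).
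- Gap-ETH states that, for some constants $\gamma_0,c_0>0$, gap satisfiability cannot be decided in time $O(2^{c_0M})$; see Dinur (2016) and Manurangsi and Raghavendra (2017).
- Randomized ETH states that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$; see Impagliazzo and Paturi (2001).

We rewrite a formula as a covering problem in the usual way. Let $U$ consist of the triples $(Q,\chi,b)$, where $Q$ is a clause, $\chi$ is a variable of $Q$ and $b\in\{0,1\}$. Thus $|U|\le6M$. Each variable and each clause has a *group* of *options*, which are labeled subsets of $U$.

- Variable $\chi$ has the option $\{(Q,\chi,b):Q\ni\chi\}$ for each $b\in\{0,1\}$.
- Clause $Q$ has the option $\{(Q,\chi,1-\psi(\chi)):\chi\in Q\}$ for each assignment $\psi$ to its variables that satisfies it.

There are at most $13M$ options. A *selection* takes one option from every group. In every selection, the sizes of the options sum to $|U|$, and each element lies in at most one variable option and at most one clause option.

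In the positive case, a satisfying assignment gives a selection that partitions $U$. In the negative case, consider the assignment given by the variable options of any selection. Each violated clause $Q$ has a variable $\chi$ whose value $b$ differs from the selected $\psi(\chi)$, and then $(Q,\chi,1-b)$ is uncovered. So every selection misses at least $\gamma|U|$ elements, where $\gamma=\gamma_0/6$.

Finally, we place two total orders on the options. Both list the groups in the same order. Within each group, the *first order* is arbitrary and the *second order* is its reverse. The two orders agree on a pair of distinct options exactly when the options belong to different groups.

### 3.2 Ranked and Multiplicative Effects

The next theorem shows that the gap between the exponents in Theorems 2 and 3 comes from the problems themselves.

**Theorem 4.** *Unless P = NP, problem (1) has no fully polynomial time approximation scheme, even for standard instances with multiplicative effects. Under Gap-ETH, there is a constant $c>0$ such that, for every sufficiently small fixed $\epsilon$, no algorithm finds $(1-\epsilon)$-approximate solutions*

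*(a) in time $O(|I|^{c/\epsilon})$ for standard instances with ranked locations, or*

*(b) in time $O(|I|^{c/\sqrt\epsilon})$ for standard instances with multiplicative effects.*

*Proof.* Number the elements of $U$ as $1,\dots,|U|$. For $\delta\in(0,1]$, define $s_1=1$ and $s_{u+1}=\lceil(1+\delta)s_u\rceil$, so that $s_u\le ue^{\delta u}$. Let $n_u=s_u$ in case (a) and $n_u=s_u^2$ in case (b).

Create $n_u$ locations of *class* $u$, listed by increasing class. For each option $o$ and each $u\in o$, create $n_u$ items of class $u$ that belong to $o$. Index the items according to the first order of their options. The reference level of an item is the rank of its option in the second order. A set of items then has nondecreasing reference levels exactly when all of them belong to the options of one selection.

In case (a), an item of class $u$ scores $1/s_u$ at locations of class $w\le u$ and zero elsewhere. These scores are ranked. In the positive case, we can fill every location with an item of its own class, so $\Sigma^*\ge|U|$. In general, a location of class $w$ scores at most $1/s_w$. If the selection misses $w$, then it scores at most $1/((1+\delta)s_w)$. So the negative case has $\Sigma^*\le(1-\Gamma)|U|$ with $\Gamma=\gamma\delta/2$.

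In case (b), an item of class $u$ scores $1/(s_us_w)$ at a location of class $w$. These scores are multiplicative, and the positive case again has $\Sigma^*\ge|U|$. For a location $l$ of class $w$, let $\theta_l=1/s_w$. Let $\hat c_l=1/s_u$ if this location holds an item of class $u$, and let $\hat c_l=0$ if it is empty. We have $\sum_l\theta_l^2=|U|$. We also have $\sum_l\hat c_l^2\le|U|$, because the sizes of the selected options sum to $|U|$. Hence

$$\sum_l\theta_l\hat c_l\le|U|-\tfrac12\sum_l(\theta_l-\hat c_l)^2 .$$

At each location of a missed class, $|\theta_l-\hat c_l|\ge\delta\theta_l/2$. So the negative case has $\Sigma^*\le(1-\Gamma)|U|$ with $\Gamma=\gamma\delta^2/8$.

Apply Lemma 3 with $\tau=\Gamma/4$, and suppose that $\epsilon\le\Gamma/4$. A $(1-\epsilon)$-approximate solution earns at least $\kappa|U|(1-\Gamma/2)$ in the positive case and at most $\kappa|U|(1-3\Gamma/4)$ in the negative case. It therefore decides gap satisfiability. The instance has size $(M/\delta)^{O(1)}2^{O(\delta M)}$ and is built in time polynomial in this size.

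Taking $\delta=1/|U|$ in case (b) makes both the size and $1/\Gamma$ polynomial in $M$, which proves the first claim. For the second claim, let $1/\delta$ be the largest integer with $\Gamma\ge4\epsilon$. Then $\delta=\Theta(\epsilon)$ in case (a) and $\delta=\Theta(\sqrt\epsilon)$ in case (b). Either of the stated running times would decide gap satisfiability in time $2^{O(cM)}$ times a polynomial in $M$, where the constant in the exponent does not depend on $\epsilon$. This contradicts Gap-ETH when $c$ is small enough. $\square$

### 3.3 Arbitrary Location Effects

When the items may disagree about the locations, we can nest the covering problem inside itself and amplify its gap.

**Theorem 5.** *Problem (1) is NP-hard to approximate within any constant factor. Under randomized ETH, no quasi-polynomial time algorithm approximates it within a factor $o(\log m/\log\log m)$. Both claims hold for standard instances in which each item has positive weight at only one location.*

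*Proof.* Fix an integer $H\ge1$. A *word* is a sequence of $H$ options. Two distinct words are *compatible* if, at the first position where they differ, their options belong to different groups. Extend the first and second orders lexicographically to words. The extended orders agree on a pair of distinct words exactly when the words are compatible.

We define *tests* recursively. The only test of height zero accepts the empty word. A test of height $H$ is a triple $(u,T_1,T_2)$, where $u\in U$ and $T_1,T_2$ are tests of height $H-1$. It accepts a word with first option $o$ when two conditions hold:

- The element $u$ lies in $o$.
- The rest of the word is accepted by $T_1$ if $o$ is a variable option, and by $T_2$ if $o$ is a clause option.

There are $|U|^{2^H-1}$ tests of height $H$. In a uniformly random test, $u$, $T_1$ and $T_2$ are independent and uniform.

In the positive case, take a selection that partitions $U$. The words formed from its options are pairwise compatible. By induction on $H$, every test accepts one of them.

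In the negative case, we claim that, for every pairwise compatible family, a random test accepts some word in the family with probability at most $\phi_H=1/(1+\gamma H)$. This is clear for $H=0$. For $H\ge1$, the distinct first options in the family lie in distinct groups, so they extend to a selection. For each selected option, the remainders of the words that start with it form a pairwise compatible family, possibly empty.

A random element $u$ lies in zero, one or two selected options, and in one on average. So the events of lying in zero and in two have the same probability $\lambda$, and $\lambda\ge\gamma$. When $u$ lies in two, the two options use the independent tests $T_1$ and $T_2$. Writing $\phi=\phi_{H-1}$, the probability of acceptance is at most

$$(1-2\lambda)\phi+\lambda\big(1-(1-\phi)^2\big)=\phi-\lambda\phi^2\le\frac{\phi}{1+\gamma\phi}=\phi_H,$$

which proves the claim.

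Given a list of $L$ tests of height $H$, we build a score problem with one location for each test in the list. There is an item $(W,l)$ whenever test $l$ accepts word $W$. It scores one at location $l$ and zero elsewhere. Items are indexed according to the first order of their words, and the reference level of $(W,l)$ is the rank of $W$ in the second order. Thus $m$ is the number of words, and $2^H\le m\le(13M)^H$.

A set of items has nondecreasing reference levels exactly when its distinct words are pairwise compatible. So $\Sigma^*$ is the largest number of listed tests that accept some word in a pairwise compatible family. In the positive case, $\Sigma^*=L$.

We use two lists. If we list all tests, then the negative case has $\Sigma^*\le\phi_HL$. Alternatively, we draw $L=mH^2$ independent random tests. By Hoeffding's inequality and a union bound over at most $2^m$ families, the negative case then has $\Sigma^*\le(\phi_H+1/H)L$, except with probability at most $2^me^{-2m}$.

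With either list, apply Lemma 3 with $\tau=1/(2H)$. We get $z^*\ge\kappa L/2$ in the positive case and, outside the exceptional event, $z^*\le3\kappa L/(\gamma H)$ in the negative case. Any approximation factor below $\gamma H/6$ separates the two cases.

For constant $H$, the list of all tests has polynomial size, so the first claim follows from the PCP theorem.

For the second claim, suppose that an algorithm achieves a factor $o(\log m/\log\log m)$ in time $2^{O((\log|I|)^A)}$ for a constant $A\ge1$. Fix $b>0$, let $H=\lceil M^b\rceil$ and use the random list. Each test is described by fewer than $2^H\le m$ elements, so the instance is built in time polynomial in $m$ and $M$. Since $\log m=O(H\log M)$ and $\log\log m=\Omega(b\log M)$, the factor is $o(H)$. The algorithm thus decides gap satisfiability with bounded error in time $2^{O((M^b\log M)^A)}$. The PCP theorem turns a formula on $\nu$ variables into one with $M=\nu^{O(1)}$ clauses. For small enough $b$, this contradicts randomized ETH. $\square$

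In these instances, each location simply limits one category of items to a single offer. So Theorem 5 also applies to a price ladder combined with cardinality limits on disjoint categories, without any location effects.

The factor in Theorem 5 is tight. The algorithm and its analysis below are those of Chekuri and Pál (2005), specialized to the ladder.

**Proposition 1.** *For $m\ge4$, problem (1) can be approximated within a factor $O(\log m/\log\log m)$ in time $|I|^{O(\log^2m)}$.*

*Proof.* By Lemma 1, we consider problem (2). For a set $Y$ of pairs $(j,k)$, let $f(Y)$ be the largest total reward of a matching between $Y$ and the locations. This function is computable in polynomial time. It is also monotone and submodular; see Lehmann, Lehmann and Nisan (2006). Problem (2) maximizes $f$ over the sets $\{(j,k_j):j\le n\}$ with nondecreasing levels. Write $f_X(Y)=f(X\cup Y)-f(X)$ and $K=\lceil\log_2m\rceil$.

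A recursive call receives an interval of items, an interval of at most $K^d$ levels and a set $X$. It returns a ladder for these items on these levels. If there is one level, then it returns the only such ladder. Otherwise it splits the levels into at most $K$ consecutive parts of size at most $K^{d-1}$. It then tries every split of the items into the same number of consecutive, possibly empty, parts. For each split, it solves the parts in order and adds each answer to $X$ before solving the next part. It returns the union of answers with the largest value of $f_X$.

We claim that the value returned is at least $f_X(O)/(d+1)$ for every ladder $O$ on the given items and levels. This is clear for one level. Otherwise consider the split that agrees with $O$. Let $O_i$ be the parts of $O$, let $Y_i$ be the answers, and let $Y=\bigcup_iY_i$ and $X_i=X\cup Y_1\cup\dots\cup Y_{i-1}$. By induction, submodularity and monotonicity,

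$$d\,f_X(Y)=d\sum_if_{X_i}(Y_i)\ge\sum_if_{X_i}(O_i)\ge f_{X\cup Y}(O)\ge f_X(O)-f_X(Y),$$

which proves the claim. The top call has $d=\lceil\log_Km\rceil$, and each call makes at most $K(n+1)^K$ further calls. $\square$

## 4 Conclusions

Price ladders and display assignments are each solved by a linear program under MNL, but their combination has three levels of difficulty. Multiplicative and ranked location effects admit approximation schemes, with exponents of order $\epsilon^{-1/2}$ and $\epsilon^{-1}$ up to a logarithm, and these orders are optimal under Gap-ETH. Arbitrary effects admit no constant factor unless P = NP. The schemes settle what is possible in polynomial time, but we do not claim that they are practical as stated.

Two questions remain. The first is whether the factor $\log(1/\epsilon)$ in the exponents can be removed. The second is whether the factor $O(\log m/\log\log m)$ for arbitrary effects can be attained in polynomial time, since our bounds for that case match only for quasi-polynomial time algorithms.
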